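# Planted Partitions Are Not the Hardest Separable Corpora: A Sharp Threshold for Large Vocabularies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dubhashi, Laura and Panconesi suggested that the $\epsilon$-separable corpus model of Papadimitriou et al. can be treated as a bipartite planted partition model. We ask how much the unequal term probabilities of a corpus can cost. Take $n$ documents, $2\le k\le\sqrt n$ topics with at most $m/k$ primary terms each, and a vocabulary so large that $\epsilon^2(1-2\epsilon)^4m/(k^3n\log n)\to\infty$. We show that the document length needed to group the documents exactly by topic, in the worst case over $\epsilon$-separable models, is
$$(1+o(1))\left(\frac{4\epsilon\,m^2\log n}{e\,(1-2\epsilon)^4\,n^2}\right)^{1/3}.$$
The threshold does not depend on $k$, and a polynomial time algorithm that knows $k,m,\epsilon$ attains it. For two topics and fixed $\epsilon$, it exceeds the length that suffices in the planted model by a factor of order $(m/(n\log n))^{1/6}$.

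## 1 Introduction

Collaborative filtering and information retrieval both look for hidden classes in a bipartite graph. In one case the two sides are people and movies, and in the other they are documents and terms. The usual test-bed is the *planted partition model*, in which all terms of a class are equally popular. The *$\epsilon$-separable corpus model* of Papadimitriou, Raghavan, Tamaki and Vempala [18] assumes much less. Each topic puts probability at least $1-\epsilon$ on its own set of primary terms, and is otherwise arbitrary.

Dubhashi, Laura and Panconesi [8] adapted the algorithm of Condon and Karp [7] to bipartite planted models. In their last section they observe that a separable corpus resembles such a model, except that its terms have unequal probabilities. They state that their analysis carries over when $1-2\epsilon$ is not too small. The statement comes without a proof, and the length of the documents does not appear in it.

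This suggests a question. *Do documents that are long enough for the planted model suffice for every separable corpus? If not, how long must they be?*

We answer it for large vocabularies. Suppose there are $n$ documents and $k$ topics, each with at most $m/k$ primary terms. Put $\Delta:=1-2\epsilon$ and assume
$$2\le k\le\sqrt n,\qquad \frac{\epsilon^2\Delta^4\,m}{k^3\,n\log n}\to\infty. \tag{1}$$
We prove that exact clustering has a sharp worst-case threshold at document length
$$\ell^*:=\left(\frac{4\epsilon\,m^2\log n}{e\,\Delta^4n^2}\right)^{1/3}.$$
Fix $\delta\in(0,1)$. At length $(1+\delta)\ell^*$, a polynomial time algorithm that is given $k,m,\epsilon,\delta$ succeeds with high probability on every separable model (Theorem 1). At length $(1-\delta)\ell^*$, every algorithm fails with high probability on some separable model (Theorem 2).

For comparison, take two topics and a fixed $\epsilon\in(0,1/2)$. The planted model is then solved at average degree $O(\sqrt{m\log n/n})$ [17]. When $m=n^4$ the two lengths are about $n^{3/2}$ and $n^2$. For this $m$, condition (1) allows every $k\le\sqrt n$.

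The hard corpora contain terms that are shared by two topics and occur about once each. Their accidental repetitions look just like the repetitions of rare, informative terms. The constant $e$ in $\ell^*$ comes from $\max_t te^{-t}=1/e$, the largest possible chance that an occurrence of a term has exactly one companion.

### 1.1 Relation to Past Research

Bipartite planted models with one very large side were studied by Feldman, Perkins and Vempala [9] and by Florescu and Perkins [10]. The bound quoted above is due to Ndaoud, Sigalla and Tsybakov [17], and Braun and Tyagi [6] give a minimax lower bound of the same order. In these block models the terms of a class are equally popular. Work on estimating topics, such as that of Ke and Wang [14], allows very unequal frequencies. At our threshold the whole corpus has only $o(m)$ words, which is in general too few to estimate the topics.

The closest results concern *likelihood-free hypothesis testing*, studied by Gerber and Polyanskiy [12] and by Gerber, Han and Polyanskiy [11]. There one has $n'$ labelled samples from each of two distributions on $m$ symbols at total variation distance at least $\Delta$. The task is to classify a sample of size $\ell\le n'$ with error probability $q$. For large alphabets the governing condition is $\ell\,n'^2\gtrsim m^2\log(1/q)/\Delta^4$ [11]. With $n'=n\ell/2$ and $q=1/n$, this predicts the order of $\ell^*$ for two topics and $\epsilon$ bounded away from zero. Kumar, Pote and Scarlett [15] use such tests to cluster distributions into two groups when the algorithm decides how many samples each receives.

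In our problem there are no labels, and all documents are equally short. We allow polynomially many topics and vanishing $\epsilon$, and we determine the leading constant.

Several ideas are borrowed.

- Hiding light symbols behind shared heavy ones comes from lower bounds for closeness testing [4, 21].
- Turning vertices of degree two into edges on the other side comes from [10].
- Splitting a graph into two rounds, and proving impossibility through a locally misleading vertex, are standard for block models [1, 2, 16].
- Our convex program uses the matrix variable of Peng and Wei [19]. It asks the data to reproduce themselves by averaging, as in separable factorization [5] and robust mean estimation [20].
- The last phase is a step of Lloyd's algorithm, as in [17].

## 2 Corpus Models

A *model* consists of probability distributions $T_1,\dots,T_k$, called topics, on a finite universe of terms. For $0\le\epsilon<1/2$, it is *$(\epsilon,m)$-separable* if there are disjoint sets $U_1,\dots,U_k$ with
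$$|U_a|\le m/k,\qquad T_a(U_a)\ge1-\epsilon .$$
In particular $T_b(U_a)\le\epsilon$ for $b\ne a$.

Each document $i\in[n]$ receives an independent uniform topic $z_i\in[k]$, and consists of $\ell$ independent draws from $T_{z_i}$. Let $P_a:=\{i:z_i=a\}$. The algorithm sees the documents, but not the topics or the sets $U_a$. It *succeeds* if it outputs the partition $\{P_1,\dots,P_k\}$.

The parameters $k,m,\epsilon$ may depend on $n$, and (1) is assumed until § 6. Logarithms are natural, and "with high probability" means with probability $1-o(1)$. All estimates are for large $n$ and are uniform over models, topics and documents. The positive constants $c,C$ may change from line to line and depend only on $\delta$.

Put $N:=n/k\ge\sqrt n$. With high probability
$$n_a:=|P_a|=(1\pm n^{-1/5})N\quad\text{for all }a. \tag{2}$$

Both proofs use a length $L$ within a constant factor of $\ell^*$. Write
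$$\lambda:=nL/m,\qquad\kappa:=\lambda\Delta^2/\epsilon .$$
The definition of $\ell^*$ and condition (1) give
$$\frac e4\,\epsilon L\kappa^2=\Big(\frac L{\ell^*}\Big)^3\log n,\qquad \frac{k\lambda}{\epsilon}\to0. \tag{3}$$
Consequently $k\lambda\to0$ and $k\kappa\to0$, and both $\epsilon L$ and $\epsilon L\kappa$ are $\omega(\log n)$.

## 3 The Algorithm

Suppose $\ell\ge(1+\delta)\ell^*$. Set
$$L:=(1+\tfrac\delta2)\ell^*,\qquad\rho_1:=\tfrac\delta4,\qquad\rho_2:=1-\tfrac\delta4,$$
$$\gamma:=\sqrt{k\lambda},\qquad\eta:=(\log n)^{-1/10},\qquad\tau:=\kappa(\log n)^{-1/4}.$$
For a set $B$ of documents, $u_B\in\mathbb R^n$ denotes the uniform distribution on $B$.

There are four phases. The first turns the corpus into two graphs on the documents. The next two use one graph to approximate every class. The last uses the other graph to remove all errors.

**Phase 1** Shorten each document to an independent Poisson$(L)$ length. If a term now occurs exactly twice in the corpus, join its two documents by an edge. If it occurs $s\ge3$ times, form $\lfloor s/2\rfloor$ random disjoint pairs of its occurrences, and turn each pair into an edge with probability $\gamma$. Loops and multiple edges are allowed, and a loop counts twice in degrees and adjacency matrices.

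Place each edge independently in $G_1$ with probability $\rho_1$, and otherwise in $G_2$. Let $A_r$ be $N/(\rho_rL)$ times the adjacency matrix of $G_r$, and let
$$\hat x_i:=\epsilon+\deg_{G_1}(i)/(\rho_1L).$$

**Phase 2** Consider the polytope of symmetric $n\times n$ matrices $Z$ with row sums $1$, entries in $[0,(1+\eta)/N]$, and $Z_{ij}=0$ whenever $\hat x_i>2\hat x_j$. Define
$$\mathcal E_Z(y):=\sum_{i<j}Z_{ij}\frac{(y_i-y_j)^2}{\hat x_i+\hat x_j},\qquad \Phi(Z):=\max_{v\ne0}\frac{\mathcal E_Z(A_1v)}{N^2\sum_i\hat x_iv_i^2}.$$
Find a $Z$ in the polytope that minimizes $\Phi$ to within $\tau^2/2$. The function $\Phi$ is the top eigenvalue of a symmetric matrix that is linear in $Z$. It is therefore convex, and the ellipsoid method finds such a $Z$ in polynomial time [13].

**Phase 3** Write $Z_i$ for row $i$ of $Z$. The *ball* with centre $i$ is $\{j:\|Z_i-Z_j\|_1\le12\eta\}$. It is *large* if it has at least $(1-2\eta)N$ members. Greedily choose a maximal family of disjoint large balls.

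**Phase 4** Document $i$ *considers* the chosen balls whose centre $j$ has $\hat x_j\le3\hat x_i$. It is assigned to the considered ball $B$ with the largest score
$$S_i(B):=(A_2u_B)_i-\tfrac12u_B^{\top}A_2u_B .$$
Output the resulting partition. If any step cannot be carried out, output an arbitrary partition.

## 4 Analysis

### 4.1 Overview

Fix labels $z$ satisfying (2). We represent the topics as vectors whose inner products are the expected entries of $A_r$. Separability keeps each topic away from the convex hull of the others. We then show that the following hold with high probability.

- After Phase 1, each $A_r$ is close to its expectation in a weighted operator norm.
- After Phase 2, $Z$ carries only an $o(1)$ fraction of the weight of any class out of that class.
- After Phase 3, every class agrees with one chosen ball up to $o(N)$ documents. There may also be spurious balls.
- After Phase 4, every document is assigned to the ball of its class.

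### 4.2 A Geometric Argument

Since $L=\omega(\log n)$, with high probability no Poisson length exceeds $\ell$. We may therefore assume that the numbers of occurrences of term $w$ in document $i$ are independent Poisson variables with means $LT_{z_i}(w)$.

Let $t_w:=L\sum_iT_{z_i}(w)$, so that $\sum_wt_w=nL$, and discard the terms with $t_w=0$. Let
$$\pi_w(i):=LT_{z_i}(w)/t_w\le2/N.$$
Let $J_w^r$ be the number of edges that $w$ contributes to $G_r$, and let $J_w:=J_w^1+J_w^2$. We call the numbers $J_w^r$ the *counts*. Given the counts, all edges are independent, and an edge from $w$ has two independent endpoints with law $\pi_w$.

Put $\psi_w:=2E[J_w]/t_w$. Then
$$\frac{t_w}{1+2t_w/\gamma}\le\psi_w\le\frac1e+\gamma\le\frac12. \tag{4}$$
The upper bound follows from $2E[J_w]\le t_w^2e^{-t_w}+\gamma t_w$. For $t_w\le1$, the lower bound follows from $\psi_w\ge t_we^{-t_w}$ and $e^{t_w}\le1+2t_w$. For $t_w\ge1$, a Poisson$(t_w)$ variable $s$ has $E\lfloor s/2\rfloor\ge(t_w-\frac12)/2\ge t_w/4$, so $\psi_w\ge\gamma/2$.

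For functions on terms define
$$\langle f,h\rangle:=NL\sum_w\frac{\psi_w}{t_w}f(w)h(w),\qquad\|f\|^2:=\langle f,f\rangle .$$
Let $K_{ij}:=\langle T_{z_i},T_{z_j}\rangle$, $y_a:=\sum_w\psi_wT_a(w)$ and $x_a:=\epsilon+y_a$. Direct substitution gives
$$E[A_r]=K,\qquad\sum_jK_{ij}=Ny_{z_i},\qquad E[\deg_{G_r}(i)]=\rho_rLy_{z_i}. \tag{5}$$

**Proposition 1.** *Let $a\ne b$ and $g_{ab}:=\|T_a-T_b\|^2$.*

*(a) $g_{ab}\ge(2-o(1))\kappa\epsilon$.*

*(b) $\|T_a-f\|^2\ge\kappa x_a/4$ for every convex combination $f$ of the topics other than $T_a$.*

*(c) $\langle T_a,T_b\rangle\le\epsilon$, and $\langle T_a,T_a+T_b\rangle\le(2+o(1))\epsilon/e+g_{ab}+2\sqrt{\epsilon g_{ab}}$.*

*Proof.* Note that $2nL/\gamma=2\gamma m/k$. By (4) and Cauchy–Schwarz, for every function $h$ and set of terms $W$,
$$\|h\|^2\ge\frac{NL\,\big(\sum_{w\in W}|h(w)|\big)^2}{|W|+2\gamma m/k}. \tag{6}$$
For (a), take $h=T_a-T_b$ and $W=U_a\cup U_b$. The sum in (6) is at least $2\Delta$, so $g_{ab}\ge2\lambda\Delta^2/(1+\gamma)$.

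For (b), taking $W=U_a$ gives $\|T_a-f\|^2\ge\kappa\epsilon/(1+2\gamma)$. This is enough if $y_a\le2\epsilon$. If $y_a>2\epsilon$, then $\psi_w\le1/2$ yields
$$\sum_{w\in U_a}\psi_w(T_a-f)(w)\ge y_a-\epsilon\ge\frac{y_a}2,\qquad\sum_{w\in U_a}\psi_wt_w\le L\Big(2Ny_a+\frac{n\epsilon}2\Big)\le2kNLy_a .$$
By Cauchy–Schwarz, $\|T_a-f\|^2\ge y_a/(8k)\ge x_a/(12k)$. This is enough because $k\kappa\to0$.

For (c), let $\nu:=\min(T_a,T_b)$. It has mass at most $\epsilon$ on $U_a$ and at most $\epsilon$ elsewhere. By (2), $NL(T_a+T_b)(w)\le(1+o(1))t_w$. Hence
$$\langle T_a,T_b\rangle\le\langle\nu,T_a+T_b\rangle\le(2+o(1))\epsilon/e\le\epsilon .$$
It follows that $\|T_a+T_b\|^2\le g_{ab}+4\epsilon$. Since $0\le T_a-\nu\le|T_a-T_b|$, we also have $\langle T_a-\nu,T_a+T_b\rangle\le\sqrt{g_{ab}(g_{ab}+4\epsilon)}$. Adding the two bounds proves (c). ∎

### 4.3 Phase 1

Let $X:=\mathrm{diag}(x_{z_i})$. For an $n\times n$ matrix $F$, put $\|F\|_*:=N^{-1}\|X^{-1/2}FX^{-1/2}\|_{\rm op}$. Let $K_r$ be the conditional expectation of $A_r$ given the counts:
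$$K_r=\frac{2N}{\rho_rL}\sum_wJ_w^r\,\pi_w\pi_w^{\top}.$$
It is nonnegative and constant on each block $P_a\times P_b$.

We use a theorem of Bandeira and van Handel [3, Theorem 1.1]. A symmetric $n\times n$ matrix whose entries on and above the diagonal are independent $\mathcal N(0,b_{ij}^2)$ variables has expected operator norm at most
$$C\Big(\max_i\big(\textstyle\sum_jb_{ij}^2\big)^{1/2}+\max_{i,j}|b_{ij}|\sqrt{\log n}\Big). \tag{7}$$

**Proposition 2.** *With high probability, $\hat x_i=(1+o(1))x_{z_i}$ for all $i$, and both $\|K_r-K\|_*$ and $\|A_r-K\|_*$ are $o(\tau)$ for $r=1,2$.*

*Proof.* By (3), $(\epsilon L)^{-1/2}=O(\kappa/\sqrt{\log n})=o(\tau)$. By Markov's inequality, it is enough to bound the norms by $C(\epsilon L)^{-1/2}$ in expectation.

*The counts.* Let $s$ be Poisson$(t_w)$ and let $\varphi(s):=\lfloor s/2\rfloor\mathbf 1_{s\ge3}$. The Poisson Poincaré inequality gives
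$$\mathrm{Var}\,\varphi(s)\le t_wE\big[(\varphi(s+1)-\varphi(s))^2\big]\le t_w\Pr[s\ge2]=E[s\mathbf 1_{s\ge3}]\le3E[\varphi(s)].$$
Given that $w$ occurs $s$ times, $J_w^r$ is binomial with mean $\rho_r(\mathbf 1_{s=2}+\gamma\varphi(s))$. Therefore $\mathrm{Var}\,J_w^r\le7E[J_w^r]$.

Different terms are independent. Bounding the operator norm by the Frobenius norm, and using $\pi_w(i)\le2/N$, $x_a\ge\epsilon$ and (5), we get
$$E\|K_r-K\|_*^2\le\frac C{L^2}\sum_wE[J_w^r]\Big(\sum_i\frac{\pi_w(i)^2}{x_{z_i}}\Big)^2\le\frac C{\epsilon L^2N^2}\sum_{i,w}\frac{E[J_w^r]\pi_w(i)}{x_{z_i}}\le\frac{Cn}{\epsilon LN^2}\le\frac C{\epsilon L}.$$

*The degrees.* Given the counts, a document $i\in P_a$ has expected degree $2\sum_wJ_w^r\pi_w(i)$ in $G_r$. This quantity depends on $i$ only through $a$. It has mean $\rho_rLy_a$ and variance at most $CLy_a/N$.

By Chebyshev's inequality, the probability that one of these $2k\le2N$ quantities deviates by more than $\xi Lx_a$ is at most $C/(\xi^2\epsilon L)$. Let $\xi\to0$ so slowly that $\xi^2\epsilon L=\omega(\log n)$, and fix counts with no such deviation. By Bernstein's inequality, with high probability every degree is within $\xi Lx_{z_i}$ of its conditional mean. This proves the claim about $\hat x_i$.

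*The edges.* Keep these counts fixed, and let $M_{ij}$ be the number of edges of $G_r$ between $i$ and $j$. The matrix $A_r$ is a sum of independent matrices, one per edge. By symmetrization, $E\|A_r-K_r\|_*$ is at most $\sqrt{2\pi}$ times the expected norm of the same sum with independent standard Gaussian coefficients.

Given the edges, (7) applies to this weighted Gaussian sum, with
$$b_{ij}^2\le\frac C{\epsilon L}\cdot\frac{M_{ij}}{Lx_{z_i}}.$$
So it remains to show that
$$E\max_i\frac{\sum_jM_{ij}}{Lx_{z_i}}\le C,\qquad E\max_{i,j}\frac{M_{ij}}{Lx_{z_i}}\le\frac C{\log n}. \tag{8}$$

A sum $Y$ of independent indicators satisfies $E[e^{hY}]\le\exp(he^hE[Y])$ for $h\ge0$. We apply this twice.

- For $Y=\sum_jM_{ij}$ we have $E[Y]\le2Lx_{z_i}$. Taking $h=\log n/(Lx_{z_i})\le1$ gives $E[e^{hY}]\le n^{2e}$.
- For $Y=M_{ij}$ we have $E[Y]\le4Lx_{z_i}/N$. Taking $h=\log^2n/(4Lx_{z_i})\le\frac14\log n$ gives $E[e^{hY}]\le2$.

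Both bounds in (8) now follow from the inequality $E\max_jV_j\le\log\sum_jE[e^{V_j}]$. ∎

### 4.4 Phase 2

Assume the conclusions of Proposition 2 for $\hat x$ and $A_1$. Since
$$\frac{(y_i-y_j)^2}{\hat x_i+\hat x_j}\le\frac{y_i^2}{\hat x_i}+\frac{y_j^2}{\hat x_j},$$
every $Z$ in the polytope has $\mathcal E_Z(y)\le\sum_iy_i^2/\hat x_i$. Thus, uniformly in $Z$ and $v$,
$$\mathcal E_Z((A_1-K)v)\le o(\tau^2)N^2\sum_i\hat x_iv_i^2 .$$

Let $Z^\circ$ have entries $1/n_a$ on each $P_a\times P_a$ and zeros elsewhere. It lies in the polytope. As $Kv$ is constant on each class, $\Phi(Z^\circ)=o(\tau^2)$. Hence the matrix $Z$ found by the algorithm has $\Phi(Z)\le\tau^2$. Since $\sqrt{\mathcal E_Z}$ is a seminorm,
$$\mathcal E_Z(Kv)\le4\tau^2N^2\sum_i\hat x_iv_i^2\quad\text{for all }v. \tag{9}$$

The next statement holds for every class separately, which is what allows $k$ to grow.

**Proposition 3.** *Fix $a$. For $j\notin P_a$ let $q_j:=\sum_{i\in P_a}Z_{ij}$.*

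*(a) If $0\le p_j\le q_j$ for all $j\notin P_a$, and $|p|:=\sum_jp_j$, then*
$$\Big\|\sum_jp_j(T_{z_j}-T_a)\Big\|^2\le10\tau Nx_a|p| .$$

*(b) $\sum_jq_j\le\eta^2N$.*

*Proof.* Let $V:=\sum_jp_j(T_{z_j}-T_a)$. Let $v$ equal $p$ outside $P_a$ and $-|p|/n_a$ on $P_a$, so that $(Kv)_i=\langle T_{z_i},V\rangle$. Since $p_j\le1$ and $|p|\le n_a$, we have $\sum_iv_i^2\le2|p|$.

By the zero pattern of $Z$, we have $\hat x_j\le3x_a$ on the support of $v$. Also $\hat x_i+\hat x_j\le4x_a$ whenever $i\in P_a$ and $Z_{ij}>0$. Keeping in (9) only the pairs with exactly one member in $P_a$ gives
$$\sum_jp_j\langle T_{z_j}-T_a,V\rangle^2\le96\tau^2N^2x_a^2|p| .$$
By Cauchy–Schwarz, $\|V\|^4$ is at most $|p|$ times the left side. This proves (a).

Now take $p=q$, assuming $q\neq0$. Then $V=|q|(f-T_a)$ for a convex combination $f$ of the other topics. Proposition 1(b) and part (a) give $|q|\le40N\tau/\kappa\le\eta^2N$. ∎

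### 4.5 Phase 3

For a ball $B$, let $T_B$ be the average of $T_{z_j}$ over $j\in B$.

**Proposition 4.** *There are distinct chosen balls $B_1,\dots,B_k$ such that, for every $a$:*

*(a) every chosen ball other than $B_a$ contains at most $3\eta N$ documents of $P_a$;*

*(b) $|B_a\setminus P_a|\le2\eta^2N$ and $\|T_{B_a}-T_a\|^2\le\tau x_a$;*

*(c) every $i\in P_a$ considers $B_a$, and every member $j$ of a ball considered by $i$ has $x_{z_j}\le13x_a$.*

*Proof.* Call $i\in P_a$ *good* if $Z_i$ has mass at most $\eta$ outside $P_a$. By Proposition 3(b), at most $\eta N$ members of $P_a$ are not good. For good $i$, the cap on the entries of $Z$ gives
$$\|Z_i-u_{P_a}\|_1\le2\big(\eta+n_a(1+\eta)/N-1\big)\le6\eta .$$
So the ball around a good document contains all good documents of its class, and is large.

By maximality it meets a chosen ball, which we call $B_a$. Every $j\in B_a$ has $\|Z_j-u_{P_a}\|_1\le42\eta$, so $Z_j$ has mass at least $1/2$ on $P_a$. Proposition 3(b) then gives $|B_a\setminus P_a|\le2\eta^2N$. As $B_a$ is large, $|P_a\setminus B_a|\le3\eta N$. This proves (a) and shows that the balls $B_a$ are distinct.

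For the rest of (b), apply Proposition 3(a) with $p_j=1/2$ on $B_a\setminus P_a$ and $p_j=0$ elsewhere.

For (c), the centre $j$ of $B_a$ has $Z_{ji'}>0$ for some $i'\in P_a$, so $\hat x_j\le2\hat x_{i'}\le3\hat x_i$. In any ball, the rows of a member and of the centre have a common nonzero column. Their values of $\hat x$ therefore differ by a factor of at most $4$. ∎

### 4.6 Phase 4

Condition on the counts and on $G_1$, and assume the conclusions of Proposition 2 for $\hat x$, $A_1$ and $K_2$. The balls are now fixed, and the edges of $G_2$ are still independent. Let $\Omega$ be the event $\|A_2-K\|_*\le\tau$. We do not condition on $\Omega$, whose overall probability is $1-o(1)$.

Fix $i\in P_a$ and a ball $B\ne B_a$ that $i$ considers. Put
$$g:=\|T_a-T_B\|^2,\qquad W:=\langle T_a,T_{B_a}+T_B\rangle,\qquad Y:=\big(A_2(u_{B_a}-u_B)\big)_i .$$
Propositions 1(b) and 4(a) give $g\ge\kappa x_a/5$, so $\tau x_a=o(g)$.

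Let $B'$ be either $B_a$ or $B$. By Proposition 4(c), $\|X^{1/2}u_{B'}\|_2^2\le Cx_a/N$. Hence
$$(K_2u_{B'})_i=u_{P_a}^{\top}K_2u_{B'}=\langle T_a,T_{B'}\rangle+O(\tau x_a).$$
Likewise $u_{B'}^{\top}A_2u_{B'}=\|T_{B'}\|^2+O(\tau x_a)$ on $\Omega$. Together with Proposition 4(b), this shows that on $\Omega$
$$S_i(B_a)-S_i(B)=Y-E[Y]+(\tfrac12+o(1))g .$$

The variable $Y$ is a sum of independent edge contributions, each at most $C/L$ in absolute value. With $\phi:=u_{B_a}-u_B$, their second moments add up to
$$\frac N{\rho_2L}\Big(\sum_j(K_2)_{ij}\phi_j^2+(K_2)_{ii}\phi_i^2\Big)\le\frac{(1+o(1))W+o(g)}{\rho_2L}.$$
Here we used that both balls are large. The extra term is due to loops, and is negligible because $(K_2)_{ii}\le2(K_2u_{B_a})_i$. Bernstein's inequality gives
$$\Pr\big[\Omega,\ S_i(B)\ge S_i(B_a)\big]\le\exp\Big(-(1-o(1))\frac{\rho_2Lg^2}{8(W+Cg)}\Big). \tag{10}$$

A union bound that treated all rivals alike would replace $\log n$ by $\log(nk)$. In fact only a few rivals matter. Call $B$ *close* to $a$ if $\langle T_a,T_B\rangle>4\eta x_a$. By (5) and disjointness, $\sum_B\langle T_a,T_B\rangle\le2x_a$, so at most $1/\eta$ balls are close to $a$.

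A chosen ball outside $\{B_1,\dots,B_k\}$ has at most $3\eta N$ members in each class. By (5) it has $\langle T_a,T_B\rangle\le(3+o(1))\eta x_a$, so it is not close.

*Case 1: $B$ is not close to $a$.* Then $\|T_a\|^2\le g+2\langle T_a,T_B\rangle\le g+8\eta x_a$. By Proposition 4(b), $W\le C(g+\eta x_a)$. The exponent in (10) has magnitude at least
$$cL\min\Big(g,\frac{g^2}{\eta x_a}\Big)\ge c\,\epsilon L\min\Big(\kappa,\frac{\kappa^2}\eta\Big)=\omega(\log n).$$
All such pairs $(i,B)$ together contribute $o(1)$.

*Case 2: $B=B_b$ is close to $a$.* By Proposition 1(b), both $\tau x_a$ and $\tau x_b$ are $o(g_{ab})$. So Proposition 4(b) gives $g=(1+o(1))g_{ab}$. Proposition 1(c) gives $\|T_a\|^2\le g_{ab}+2\epsilon$, and then
$$W+Cg\le(2+o(1))\epsilon/e+C\big(g+\sqrt{\epsilon g}\big).$$
The ratio of $g^2$ to the right side increases with $g$. By Proposition 1(a) we may evaluate it at $g=(2-o(1))\kappa\epsilon$, which is $o(\epsilon)$. By (3), the exponent in (10) has magnitude at least
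$$(1-o(1))\,\rho_2\,\frac e4\epsilon L\kappa^2=(1-o(1))\big(1-\tfrac\delta4\big)\big(1+\tfrac\delta2\big)^3\log n\ge\big(1+\tfrac\delta2-o(1)\big)\log n .$$
There are at most $n/\eta$ such pairs $(i,B)$, so they also contribute $o(1)$.

With high probability, therefore, every $i\in P_a$ is assigned to $B_a$. We have proved the following.

**Theorem 1.** *Assume (1), fix $\delta\in(0,1)$, and let $\ell\ge(1+\delta)\ell^*$. Given $k,m,\epsilon,\delta$, the algorithm of § 3 runs in polynomial time and succeeds with probability $1-o(1)$, uniformly over all $(\epsilon,m)$-separable models.*

## 5 The Hardest Corpora

Now let $\ell\le(1-\delta)\ell^*$. Fix $\theta>0$ so small that
$$(1+2\theta)^2(1-\theta)^{-9}(1-\delta)^3<1-\theta. \tag{11}$$
In this section $L:=(1-\delta)\ell^*/(1-\theta)^2$, and $\lambda,\kappa$ are defined from this $L$.

### 5.1 A random model

Arrange the topics in $\lfloor k/2\rfloor$ couples, and call the two topics of a couple $+$ and $-$. If $k$ is odd, the last topic is concentrated on one reserved term. Set
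$$R:=(1-\theta)m/k,\qquad\alpha:=L\Delta/R,\qquad H:=4(1-\theta)\epsilon LN .$$
Each couple independently receives its own terms, of two kinds.

- Each sign has Poisson$(R)$ *private* terms. A private term has rate $\alpha$ in the documents of its sign.
- There are Poisson$(H)$ *masks*. A mask has rate $1/(2N)$ in the documents of both signs.

All other rates are zero. Each term occurs in each document an independent Poisson number of times, with the stated rate as its mean. The topics are the normalized rates. The primary set of a topic consists of its private terms and half of the masks of its couple, up to rounding.

We check that the model is separable. Both $R$ and $H$ are $\omega(\log n)$, so with high probability all the numbers of terms are within a factor $1+o(1)$ of their means. As $H=o(m/k)$, each primary set then has size at most $m/k$.

The total private rate and the total mask rate of a paired topic are
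$$\Pi=(1+o(1))L\Delta,\qquad\Lambda=(2+o(1))(1-\theta)\epsilon L .$$
Its rate outside its primary set is at most $\Lambda/2+1/(2N)$. This is at most $\epsilon(\Pi+\Lambda)$ exactly when $\Delta\Lambda/2+1/(2N)\le\epsilon\Pi$. That inequality holds because $\epsilon L\Delta\ge\epsilon L\kappa\to\infty$. So the model is $(\epsilon,m)$-separable with high probability.

Also $\Pi+\Lambda\ge(1-\theta-o(1))L$. With high probability, then, every document of a paired topic has at least $\ell$ words. Keep $\ell$ of them at random, and give the terms distinct random names from a fixed universe of size $\lfloor m\rfloor$. Up to total variation $o(1)$, the result is a corpus as in § 2, drawn from a random separable model that is independent of $z$.

### 5.2 The likelihood

We give the algorithm more information than this corpus. We reveal the couple of every document, and which documents have the unpaired topic. For every term of a couple that occurs, we reveal the tuple $(i_1,\dots,i_s)$ of documents of all its occurrences, in random order. The corpus can be generated from these data.

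Fix a couple with $n_+$ and $n_-$ documents of the two signs, and put $t:=(n_++n_-)/(2N)$. By Poisson splitting, given $z$, the multiplicities of the different tuples are independent Poisson variables. A tuple of length $s$ has mean $\mu_s(1+\beta_s^\pm)$ if all its documents have sign $\pm$, and mean $\mu_s$ otherwise. Here
$$\mu_s=\frac{He^{-t}}{s!\,(2N)^s},\qquad\beta_s^\pm=\frac RH\,e^{\,t-\alpha n_\pm}(2\sigma)^s,\qquad\sigma:=N\alpha=\frac{\lambda\Delta}{1-\theta}\to0 .$$

The signs are uniform a priori, and the likelihood does not change when the two signs of a couple are exchanged. Hence the rule with the largest success probability outputs a partition of maximum likelihood. It suffices to fix $z$ satisfying (2), and to show that with high probability changing the sign of some single document strictly increases the likelihood.

Put
$$\beta:=\frac{e\kappa}{(1-\theta)^2},\qquad d:=\frac{(1-\theta)\epsilon L}e .$$
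Then $\beta\to0$ and $t=1+o(1)$. Uniformly in $s$, we have $\beta_s^\pm=(1+o(1))\beta(2\sigma)^{s-2}$, both before and after a change of one sign. By (3),
$$\beta^2d/4=(1-\theta)^{-9}(1-\delta)^3\log n. \tag{12}$$

### 5.3 A misleading document

Fix a set $S$ containing $\lceil N/\log n\rceil$ documents of each paired topic, so that $|S|\ge n/(2\log n)$. The *main tuples* of $i\in S$ are the tuples $(i,j)$ and $(j,i)$ with $j\notin S$ in the couple of $i$. Different members of $S$ have disjoint sets of main tuples.

Write the log-likelihood ratio for changing the sign of $i$ as $Q_i+Q_i'$. The part $Q_i$ comes from the main tuples of $i$, and $Q_i'$ from all other tuples. Then $Q_i$ and $Q_i'$ are independent, and the $Q_i$ are mutually independent.

**Proposition 5.** *Uniformly over $i\in S$:*

*(a) $\Pr[Q_i>\theta\beta^2d]\ge n^{-1+\theta}$;*

*(b) $\Pr[Q_i'<-\theta\beta^2d]=o(1)$.*

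*Proof.* Say that $i$ has sign $+$.

(a) Let $Y_\pm$ count the observed main tuples that join $i$ to a document of sign $\pm$. These are independent Poisson variables with means $d_+(1+\beta')$ and $d_-$. After the change, their means would be $d_+$ and $d_-(1+\beta'')$. Here $d_\pm=(2+o(1))\mu_2N=(1+o(1))d$, and both $\beta'$ and $\beta''$ are $(1+o(1))\beta$. Thus
$$Q_i=Y_-\log(1+\beta'')-d_-\beta''-Y_+\log(1+\beta')+d_+\beta' .$$
Consider the event
$$Y_-\ge d_-+(\tfrac12+\theta)\beta d,\qquad Y_+\le d_++(\tfrac12-\theta)\beta d .$$
On this event, expanding the logarithms gives $Q_i\ge(2\theta-o(1))\beta^2d$.

Each of the two inequalities asks for a deviation of $(\frac12+\theta+o(1))\beta d$ from the mean. By Stirling's formula, a Poisson variable of mean $\mu$ deviates by at least $h$ in a prescribed direction with probability $\exp(-(1+o(1))h^2/(2\mu))$, provided $\sqrt\mu\ll h\ll\mu$. The event therefore has probability
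$$\exp\big(-(1+o(1))(1+2\theta)^2\beta^2d/4\big).$$
By (11) and (12), this is at least $n^{-1+\theta}$.

(b) Let $D:=-E[Q_i']$. This is the sum of the Kullback–Leibler divergences over the remaining tuples. The divergence of Poisson$(u)$ from Poisson$(v)$ is at most $(u-v)^2/v$, and here $v\ge\mu_s$. Only the couple of $i$ contributes. Its tuples fall into four groups.

- *Tuples not containing $i$.* Each of $n_\pm$ changes by one, so each mean changes by at most $C\alpha\mu_s\beta(2\sigma)^{s-2}$. There are at most $(2Nt)^s$ such tuples of length $s$. Their contribution is at most
$$C\alpha^2H\beta^2\sum_{s\ge1}\frac{t^s(2\sigma)^{2s-4}}{s!}\le\frac{CH\beta^2}{N^2}\le\frac{C\beta^2d}N .$$
- *The tuple $(i)$.* Its mean changes by at most $C\mu_1(\beta/\sigma)\,\alpha|n_+-n_--1|=o(\mu_1\beta)$. As $\mu_1=O(d)$, it contributes $o(\beta^2d)$.
- *Tuples of length two joining $i$ to a member of $S$, possibly $i$ itself.* There are $o(N)$ of these. Each contributes at most $C\mu_2\beta^2\le C\beta^2d/N$.
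- *Tuples of length $s\ge3$ containing $i$.* There are at most $s(2Nt)^{s-1}$ of each length. Their contribution is at most
$$\frac{CH\beta^2}N\sum_{s\ge3}\frac{t^{s-1}(2\sigma)^{2s-4}}{(s-1)!}\le C\sigma^2\beta^2d .$$

So $D=o(\beta^2d)$. Since $E[e^{Q_i'}]=1$, the positive part of $Q_i'$ has mean at most $1$. Its negative part thus has mean at most $D+1$, and Markov's inequality proves (b). ∎

Let $I$ be the number of $i\in S$ with $Q_i>\theta\beta^2d$. It is a sum of independent indicators, and $E[I]\ge n^\theta/(2\log n)\to\infty$. So $I\ge E[I]/2$ with high probability.

By the independence of $Q_i$ and $Q_i'$, the expected number of these documents that also have $Q_i'<-\theta\beta^2d$ is $o(E[I])$. With high probability there are fewer than $E[I]/2$ of them. Some $i$ then has $Q_i+Q_i'>0$, and the true partition does not maximize the likelihood.

Every algorithm thus has success probability $o(1)$ on average over our random model. This gives the converse of Theorem 1.

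**Theorem 2.** *Assume (1), fix $\delta\in(0,1)$, and let $\ell\le(1-\delta)\ell^*$. For every algorithm, whatever its running time, there is a sequence of $(\epsilon,m)$-separable models on which it succeeds with probability $o(1)$.*

## 6 Extensions

### 6.1 Very small leakage

For fixed $k$ and $\epsilon\le1/4$, condition (1) says that $\epsilon\gg\sqrt{n\log n/m}$. This is exactly the range in which $\ell^*\gg\sqrt{m\log n/n}$. When $\epsilon=O(\sqrt{n\log n/m})$, the comparison made in [8] is justified in the following sense: any length of larger order than the planted bound $\log n+\sqrt{m\log n/n}$ of [17] suffices for all separable corpora.

**Corollary 1.** *Let $k\ge2$ be fixed and $0\le\epsilon\le1/4$, and do not assume (1). Suppose that*
$$\omega_n:=\frac{\ell}{\log n+\sqrt{m\log n/n}+\ell^*}\to\infty .$$
*Then a polynomial time algorithm, given $k,m,\epsilon$, succeeds with high probability on every $(\epsilon,m)$-separable model.*

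*Proof.* Put
$$\bar m:=\max(m,n\log n),\qquad m':=\omega_n\bar m,\qquad\epsilon':=\max\Big(\epsilon,\tfrac14\sqrt{n\log n/\bar m}\Big)\le\tfrac14 .$$
Every $(\epsilon,m)$-separable model is $(\epsilon',m')$-separable, and $(\epsilon',m')$ satisfies (1). The threshold for these parameters is
$$O(\omega_n^{2/3})\big(\log n+\sqrt{m\log n/n}+\ell^*\big)=o(\ell),$$
so Theorem 1 applies. ∎

### 6.2 Remaining cases

We have not determined the threshold outside (1). This leaves open the constant when $\epsilon$ is of order $\sqrt{n\log n/m}$, and the case of small vocabularies with $\epsilon$ near $1/2$. We do not know whether the restrictions on $k$ in (1) are needed. Our algorithm solves a convex program, whereas that of [8] runs in linear time, and it is open whether $\ell^*$ can be reached in linear time.
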